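# Tight Exponents under SETH for Propositional and Regular First-Order Limited Belief

Claude

*Autonomous unpublished manuscript*

## Abstract

Logics of limited belief control the cost of reasoning through a belief level $k$, the number of permitted case splits. For Schwering's logic, the known propositional time bounds have degree $k+2$ for unnested queries and $k+3$ for nested ones. We determine the optimal degree under the Strong Exponential Time Hypothesis (SETH) and extend the answer to a first-order fragment.

Fix $k$ and a bound $j$ on the free variables per subformula. We evaluate queries with nested knowledge and possibility operators against proper⁺ knowledge bases in time $O(n^{(j+1)(k+1)+1})$. This requires the input to be *regular*: the arity of non-ground terms and the number of literals $f(\ldots)\neq x$ per clause must be bounded. Under SETH no smaller exponent is possible, even for telling queries believed at level $k$ from queries not believed at level $n^\delta$, for a suitable $\delta>0$. Propositional inputs are always regular, so their optimal exponent is $k+2$.

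## 1 Introduction

A reasoner for incomplete knowledge is useful only if its cost can be predicted. The approach of Liu, Lakemeyer, and Levesque [2004] provides this by arranging beliefs in levels. Level 0 contains what follows by unit propagation and subsumption, and each further level permits one more case split. Schwering [2017] develops this idea into an implemented logic with functions, equality, and introspection. For fixed $k$, he bounds propositional reasoning by $O(n^{k+2})$ for a single belief operator (his Theorem 5) and by $O(n^{k+3})$ for nested ones (his Corollary 7).

Chen, Saffidine, and Schwering [2018] show that the quantifier-free problem is PSPACE-complete when $k$ is part of the input and AW[P]-complete when it is a parameter. They leave the first-order case open. Their results do not determine the cost of any particular level, although small levels are what the logic was designed for. For the earlier logic, which has no functions and splits on clauses, Liu and Levesque [2005] obtain the exponent $(j+1)(k+1)$ for $j$ variables and a fixed query.

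A small example shows where the work lies. Take the knowledge base
$$(A\lor W)\land(A\lor\neg W)\land(\neg A\lor P\lor Q).$$
The clause $P\lor Q\lor R$ is believed at level 1 by splitting $A$. If $A$ is false, propagation finds a conflict. If $A$ is true, the third clause shrinks to $P\lor Q$, which subsumes the query. In a large instance the reasoner must find $k$ split terms, a clause of the knowledge base, and a clause of the query. We show that, under SETH, none of these $k+2$ searches can be saved.

Write $e=(j+1)(k+1)$. The paper makes two contributions.

- We give an $O(n^{e+1})$ decision procedure for regular inputs with arbitrarily nested knowledge and possibility operators. For these queries it lowers the propositional exponent from $k+3$ to $k+2$. In the first-order case, it saves a factor $n^j$ over comparing all pairs of ground clauses.
- We prove that this exponent is optimal under SETH for every $j$ and $k$. The lower bound even covers reasoners that may also accept anything believed at level $n^\delta$. For fixed queries without possibility operators, the corresponding tight exponent is $e$, provided $j+k>0$.

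The lower bound uses the variable-partitioning method of Williams [2005] and Pătraşcu and Williams [2010]. Two of its smallest cases are essentially known, without the gap between levels. The case $j=k=0$ is Williams's bound for subset queries. The fixed-query case $j=0$, $k=1$ corresponds to the bound of Järvisalo and Korhonen [2014] for failed literals. To obtain the gap we adapt Marx's [2013] hashing construction for monotone circuits, which here must also withstand splits on auxiliary atoms. The algorithm uses bottom-up evaluation with boundedly many variables [Vardi, 1995] and representative families [Monien, 1985].

Section 2 recalls the logic. Section 3 states the results and explains their ideas. Full proofs are in the appendix.

## 2 The Logic of Limited Belief

The definitions follow Schwering [2017]. We write $\Vdash$ for his truth relation |≈. Our queries do not use his only-knowing operator $\mathbf O$ or his consistency guarantee $\mathbf G$.

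### 2.1 The Language

Each sort has infinitely many variables, function symbols, and standard names. A *function term* is $f(\bar u)$, where the arguments are variables or names. It is *primitive* if all arguments are names. A *literal* is $t=u$ or its negation $t\ne u$, where $u$ is a variable or name and $t$ is a variable, name, or function term. A *clause* is a finite set of literals, identified with their disjunction. An *atom* $P(\bar u)$ abbreviates $p(\bar u)=\top$ for a fixed name $\top$.

Formulas are built from literals with $\neg,\lor,\exists,\mathbf K_l,\mathbf M_l$. A formula is *objective* if it has no belief operator, and *subjective* if all its function terms lie inside belief operators. A knowledge base $\phi$ is *proper⁺* if it is a conjunction of universally closed clauses. The set of their ground instances is $\mathsf{gnd}(\phi)$.

### 2.2 The Semantics

In the following definitions, $a$ and $b$ are distinct names.

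- A ground literal is *valid* if it is $a=a$, $a\ne b$, or an inequality between different sorts. A clause is valid if it contains a valid literal, a literal and its negation, or both $t\ne a$ and $t\ne b$.
- Each literal *subsumes* itself, and $t=a$ subsumes $t\ne b$. A clause $c$ subsumes $d$ if each literal of $c$ subsumes one of $d$.
- The pairs $t=a,\ t\ne a$ and $t=a,\ t=b$ are *complementary*.

A *setup* $s$ is a set of ground clauses. The set $\mathsf{UP}(s)$ is the closure of $s$ and the valid literals under *unit propagation*, which deletes from a clause the literals complementary to a unit clause. The set $\mathsf{UP}^+(s)$ adds all valid and all subsumed clauses.

The set $\mathsf{UP}^-(s)$ consists of the non-valid clauses of $\mathsf{UP}(s)$ that are minimal under subsumption. Distinct clauses such as $\{t\ne b\}$ and $\{t=a,t\ne b\}$ can subsume each other. We therefore take these clauses in *normal form*, with $t=a$ deleted whenever some $t\ne b$ is present.

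A setup is *obviously inconsistent* if $\mathsf{UP}(s)$ contains the empty clause. It is *potentially inconsistent* if it is obviously inconsistent, or if the literals in $\mathsf{UP}^-(s)$ include a complementary pair, an ill-sorted equality, or $t\ne a$ for some primitive $t$ and all names $a$ of its sort.

All permutations of names are sort-preserving. For a set $v$ of literals, $v\uplus_s\ell$ adds to $v$ every image $\ell'$ of $\ell$ under a permutation such that $\neg\ell'\notin\mathsf{UP}^+(s\cup v)$.

Truth is defined as follows, where $t$ ranges over primitive terms and $a$ over names of the sort of $t$.

1. For a clause $c$, $s_0,s,v\Vdash c$ iff $c\in\mathsf{UP}^+(s)$.
2. Non-clausal disjunctions, negated disjunctions, double negations, $\exists$, and $\neg\exists$ are decomposed in the usual way. Quantifiers range over names.
3. $s_0,s,v\Vdash\mathbf K_0\alpha$ iff $s_0\cup v$ is obviously inconsistent or $s_0,s_0\cup v,\emptyset\Vdash\alpha$.
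4. $s_0,s,v\Vdash\mathbf K_{l+1}\alpha$ iff for some $t$ and all $a$, $s_0,s,v\cup\{t=a\}\Vdash\mathbf K_l\alpha$.
5. $s_0,s,v\Vdash\mathbf M_0\alpha$ iff $s_0\cup v$ is not potentially inconsistent and $s_0,s_0\cup v,\emptyset\Vdash\alpha$.
6. $s_0,s,v\Vdash\mathbf M_{l+1}\alpha$ iff for some $t$ and $a$, $s_0,s,v'\Vdash\mathbf M_l\alpha$ holds with $v'=v\cup\{t=a\}$ or with $v'=v\uplus_{s_0}(t=a)$.
7. A negated belief holds iff the belief fails.

### 2.3 The Reasoning Problem

Given proper⁺ $\phi$ and a subjective sentence $\sigma$, we ask whether $\mathsf{gnd}(\phi),\mathsf{gnd}(\phi),\emptyset\Vdash\sigma$. We abbreviate this as $\mathsf{gnd}(\phi)\Vdash\sigma$. This is the problem addressed by Schwering's decision procedure.

He identifies it with entailment from $\mathbf O\phi$, that is, with truth in all setups that satisfy $\phi$ and have inclusion-minimal $\mathsf{UP}^+$. Under the printed definitions this identification has exceptions. For distinct names $a,b,m$, consider
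$$(t\ne m)\land(t=a\lor t=b)\land(t=m\lor P).$$
Deleting the first clause gives a setup that still satisfies this formula but no longer yields $P$. Thus the grounding is not minimal. We state all results for $\mathsf{gnd}(\phi)$. On the instances used for our SETH bounds the two problems coincide (Remark 11).

The length $n$ counts all symbols of $\phi$ and $\sigma$. Time is measured on a RAM with $O(\log n)$-bit words. Tables with polynomial index sets are initialised lazily, so each access takes constant time.

## 3 The Cost of Limited Belief

### 3.1 Tractability

**Definition 1.** A pair $(\phi,\sigma)$ is a *$(j,k)$-instance* if no subformula has more than $j$ free variables and no belief level exceeds $k$. A literal $f(\bar u)\ne x$ with a variable $x$ is *open*. For $r\ge1$, the instance is *$r$-regular* if

- **(R1)** every function term that contains a variable has arity at most $r$, and
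- **(R2)** every clause in $\phi$ or $\sigma$ has at most $r$ open literals.

Neither the vocabulary nor the length of clauses is bounded. Condition (R2) is vacuous when functions are used only to represent predicates. Both conditions are vacuous in the propositional case. Recall that $e=(j+1)(k+1)$.

**Theorem 2.** *Fix $j,k,r$. For $r$-regular $(j,k)$-instances, $\mathsf{gnd}(\phi)\Vdash\sigma$ is decidable in time $O(n^{e+1})$. If $\sigma$ is fixed and has no operator $\mathbf M_l$, the time is $O(n^e)$.*

Up to symmetry, each split has $O(n^{j+1})$ relevant outcomes. All belief operators can share one tree of these outcomes, so nesting does not increase the exponent. The main task at each node is to determine which ground clauses are subsumed. Comparing all pairs would cost $O(n^{2j+2})$. Instead, for each pair of input clauses, we select a constant number of candidate instances of the first for each instance of the second. This costs $O(n^{j+2})$.

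### 3.2 Optimality

SETH [Impagliazzo and Paturi, 2001] states that for every $\eta>0$ there is a $w$ such that $w$-SAT on $N$ variables cannot be decided in time $O(2^{(1-\eta)N})$.

For objective $\psi$, an algorithm *$\delta$-approximates level $k$* if it accepts whenever $\mathsf{gnd}(\phi)\Vdash\mathbf K_k\psi$, and rejects whenever $\mathsf{gnd}(\phi)\nVdash\mathbf K_l\psi$ for all $l\le k+n^\delta$. On other inputs it may answer arbitrarily. Every exact algorithm has this property.

**Theorem 3.** *Assume SETH. For all $j,k\ge0$ and $\varepsilon>0$ there is a $\delta>0$ such that:*

1. *No algorithm $\delta$-approximates level $k$ on $(j,k)$-instances in time $O(n^{e+1-\varepsilon})$.*
2. *If $j+k>0$, none does so in time $O(n^{e-\varepsilon})$ even when $\psi$ is a fixed nullary atom.*

*Both statements hold for instances that use only predicates of arity at most $\max(j,1)$ and that are quantifier-free when $j=0$.*

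Thus Theorems 2 and 3 match whenever $r\ge\max(j,1)$.

The reduction divides the variables of a CNF into $e+1$ blocks. Each split selects assignments to $j+1$ blocks, one through its predicate symbol and $j$ through its arguments. An instance of a knowledge base clause supplies another $j+1$ blocks. The query clause that it subsumes supplies the last one. Hashing prevents additional splits from combining two assignments to the same block.

**Corollary 4.** *For fixed $k$, propositional queries with arbitrarily nested $\mathbf K_l,\mathbf M_l$, $l\le k$, can be evaluated against propositional proper⁺ knowledge bases in time $O(n^{k+2})$. Under SETH, time $O(n^{k+2-\varepsilon})$ is impossible for every $\varepsilon>0$, even for unnested queries $\mathbf K_k\psi$.*

### 3.3 Regularity

Without (R2), the bound of Theorem 2 would have unexpected consequences already at level 0.

**Proposition 5.** *Let $j\ge7$. Suppose that all $(j,0)$-instances with arities at most 2 are decidable in time $O(n^{j+2})$. Then, for infinitely many $\kappa$, one can detect $\kappa$-cliques in $V$-vertex graphs in time $O(V^{0.65\kappa})$.*

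This would beat the exponent $\omega\kappa/3$ of Nešetřil and Poljak [1985] even if the matrix multiplication exponent $\omega$ equals 2.

## 4 Conclusion

Under SETH, level $k$ with $j$ variables has optimal exponent $(j+1)(k+1)+1$ on regular inputs. In particular, the exponent in Schwering's Theorem 5 cannot be lowered. The exponent in his Corollary 7 can be lowered by exactly one for queries built with the knowledge and possibility operators.

We have not determined the exponent for irregular inputs or for queries with $\mathbf G$. Theorem 3 also does not cover reasoners whose conclusions can exceed level $n^\delta$, as may happen with clause learning.

## Appendix: Proofs

Appendices A–C prove Theorem 2. Appendix D proves Theorem 3, and Appendix E proves Proposition 5. Hidden constants may depend on $j,k,r$.

### A Basics

Let $U$ be the set of literals that occur as unit clauses in $\mathsf{UP}(s)$. For a ground clause $c$, let $c^U$ be $c$ without the literals complementary to members of $U$. The clauses $c^U$ with $c\in s$ are the *residuals* of $s$.

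A non-valid residual contains only well-sorted literals on primitive terms, since the other non-valid literals are complementary to valid ones. Its *weight* is the pair (number of inequalities, number of equalities) of its normal form. Weights are ordered lexicographically.

**Lemma 6.**

1. *A clause lies in $\mathsf{UP}^+(s)$ iff it is valid or subsumed by a residual.*
2. *$\mathsf{UP}^-(s)$ consists of the normal forms of those non-valid $d^U$, $d\in s$, for which no non-valid residual of smaller weight subsumes $d$.*

*Proof.* Every residual lies in $\mathsf{UP}(s)$, and every member of $\mathsf{UP}(s)$ is a valid literal or includes a residual. This proves (1). It also shows that minimal clauses can be sought among the residuals. Valid clauses subsume only valid clauses, so valid residuals can be ignored.

If $\ell_1$ subsumes $\ell_2$, then every literal complementary to $\ell_2$ is complementary to $\ell_1$. Hence a residual subsumes $d$ iff it subsumes $d^U$.

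Now let $c$ subsume $d$, both non-valid and in normal form. Each inequality of $c$ occurs in $d$. If $d$ has no further inequality, then each equality of $c$ is on a term for which $d$ has no inequality, so it too occurs in $d$. Thus $c=d$ or $c$ has smaller weight. This proves (2). ∎

### B Subsumption

**Lemma 7.** *Let $c(\bar x)$ and $d(\bar y)$ be clauses that satisfy (R1) and (R2) and have at most $j$ variables each. Let $D$ be a set of $O(n)$ names, and let $F$ be a set of ground literals with a constant-time membership test. Let $X$ be a set of weighted tuples $\bar a$ over $D$ such that all literals of $c(\bar a)\setminus F$ are on primitive terms.*

*In total time $O(n^j(|c|+|d|))$ one can find, for every $\bar b$ over $D$, a lightest $\bar a\in X$ such that $c(\bar a)\setminus F$ subsumes $d(\bar b)$, or report that none exists.*

*Proof.* A single subsumption test takes time $O(|c|+|d|)$, using tables indexed by literals and terms. We find $O(1)$ candidates for each $\bar b$.

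*Partial assignments.* For a partial assignment $\pi$ to $\bar y$, let $O_\pi$ be the set of ground terms obtained by applying $\pi$ to the left-hand sides of the open literals of $d$. Then $|O_\pi|\le r$. A ground literal is *settled* by $\pi$ if it subsumes a ground literal of $d\pi$ or is an equality on a term in $O_\pi$.

For each $\bar a\in X$, explore a search tree that starts at the empty assignment. If $\pi$ settles all of $c(\bar a)\setminus F$, record $(\bar a,\pi)$ and end the branch. Otherwise choose an unsettled literal $\ell$. Branch over all ways to assign to one further variable the right-hand side of $\ell$ or, if the term of $\ell$ has arity at most $r$, one of its arguments. The tree has depth at most $j$ and degree at most $j(r+1)$. All trees together therefore take time $O(n^j(|c|+|d|))$.

Suppose $c(\bar a)\setminus F$ subsumes $d(\bar b)$. We claim that $\bar b$ extends some $\pi$ recorded with $\bar a$. Consider a node $\pi$ that $\bar b$ extends, and let $\ell$ be its chosen unsettled literal. Then $\ell$ subsumes $\mu(\bar b)$ for some $\mu\in d$, and $\mu\pi$ is not ground. There are two cases.

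- The left-hand side of $\mu\pi$ has a variable. Then $\bar b$ maps it to an argument of the term of $\ell$, whose arity is at most $r$ by (R1).
- Only the right-hand side is a variable. Then $\mu$ is an equality or $\ell$ is an inequality, since otherwise $\ell$ would be settled. In both situations $\mu(\bar b)=\ell$, so $\bar b$ maps the variable to the right-hand side of $\ell$.

Hence $\bar b$ extends a child of $\pi$, and the claim follows.

*Buckets.* For $\bar b$ extending $\pi$, let $Z(\pi,\bar b)$ be the set of equalities on terms in $O_\pi$ that subsume no literal of $d(\bar b)$. The clause $d(\bar b)$ has an inequality on each such term, so $|Z(\pi,\bar b)|\le r$. For a recorded pair $(\bar a,\pi)$, subsumption holds iff $c(\bar a)\setminus F$ avoids $Z(\pi,\bar b)$.

The *type* of $(\bar a,\pi)$ is the set of pairs $(u,t)$ such that $u$ is a left-hand side in $c$ and $u(\bar a)=t\in O_\pi$. By (R1), each $t$ is an instance of at most $(j+1)^r$ such terms $u$. So each $\pi$ has $O(1)$ types. Put the recorded pairs into buckets according to $\pi$ and type.

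Consider the equalities of $c(\bar a)\setminus F$ on terms in $O_\pi$. Those that come from literals of $c$ with a name on the right are the same throughout a bucket. Those that come from literals with a variable on the right form a set $Y(\bar a)$ of size at most $rj$. Consequently, if any member of a bucket yields subsumption for $\bar b$, then exactly the members with $Y(\bar a)\cap Z(\pi,\bar b)=\emptyset$ do.

*Representatives.* Thin each bucket by the following recursion, starting with budget $r$. If the current family is nonempty, keep a lightest member $\bar a$. If the budget is positive, then for each $\ell\in Y(\bar a)$ recurse, with the budget reduced by one, on the members whose sets $Y$ avoid $\ell$. This takes linear time and keeps $O(1)$ members.

For every set $Z$ of size at most the budget, if some member avoids $Z$, then a lightest such member is kept. Indeed, either $\bar a$ avoids $Z$, or induction applies to a branch $\ell\in Y(\bar a)\cap Z$ and the set $Z\setminus\{\ell\}$.

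Finally, for each $\bar b$, directly test the kept members in the buckets of its at most $2^j$ restrictions $\pi$. They include a lightest solution if there is one. ∎

### C Decision Procedure

#### C.1 Relevant Splits

Let $T$ be the set of primitive terms that are instances of terms in $\phi$ or $\sigma$. For $t\in T$, let $V_t$ contain the names $a$ of its sort such that $t=a$ or $t\ne a$ is an instance of an input literal. Let $V_t^+$ be $V_t$ together with one fixed further name of that sort, if one exists.

The *class* of a primitive term is its orbit under permutations. A step $v\uplus(t=a)$ is *projective* if $a$ is an argument of $t$, and *free* otherwise. Each class has one free step and at most one projective step per argument position.

**Lemma 8.** *When beliefs in $\sigma$ are evaluated against $\mathsf{gnd}(\phi)$, the following joint changes to Rules 4 and 6 preserve their truth values.*

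1. *A step may be a pass, which leaves $v$ unchanged.*
2. *Single literals $t=a$ range only over $t\in T$ and $a\in V_t^+$.*
3. *Steps with $\uplus$ use only classes that meet $T$, and add only literals on $T$.*
4. *A free step on a class not contained in $T$ is allowed only after a projective step on that class.*

*Proof.* Equalities on terms outside $T$ interact with no instance of an input literal. They affect the tests on $T$ and the consistency tests only if they give some term two values. A step on an unused nullary symbol therefore simulates a pass. For $\mathbf K$, every split outside $T$ is equivalent to a pass. So is every repeated split, since all values but the earlier one give an obvious inconsistency. For $\mathbf M$, adding a single literal on a term that already has a value in $v$ is a pass or causes failure.

All equalities $t=a$ with $a\notin V_t$ subsume the same instances of input literals and are complementary to the same ones. Once $t$ has a value, later $\uplus$-steps add nothing on $t$. Hence one value outside $V_t$ suffices.

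It remains to consider the steps of $\mathbf M$ outside $T$. A successful sequence never becomes obviously inconsistent, so what it adds on $T$ depends only on the earlier literals on $T$. Steps on classes disjoint from $T$ can thus be replaced by passes.

Let $\mathcal C$ be a class that meets $T$ but is not contained in it. A term of $\mathcal C$ without input names could lie in $T$ only as an instance of a term whose arguments are all variables. That would imply $\mathcal C\subseteq T$. Hence $\mathcal C\setminus T$ is infinite.

If the first $\uplus$-step on $\mathcal C$ is free, it gives infinitely many values to some untouched term of $\mathcal C\setminus T$, and the sequence fails. If that step is projective, then afterwards every term of $\mathcal C\setminus T$ has exactly one value, and later $\uplus$-steps add nothing there. Both statements hold with or without earlier consistent single steps outside $T$. These single steps can therefore be replaced by passes, and (4) excludes exactly the remaining failures outside $T$. ∎

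#### C.2 Finite Grounding

A *position* is a sequence of at most $k$ steps as in Lemma 8. It determines a setup $s=\mathsf{gnd}(\phi)\cup v$. Call a name *new* if it does not occur in the input. A term in $T$ has at most $j$ new names, so the single steps of a position mention at most $k(j+1)$ new names. The setup is invariant under every permutation that fixes these names and the input names.

Let $D$ consist of the input names and $(k+3)(j+1)$ new names of each sort that occurs in the input. Then $|D|=O(n)$. We use the following observation.

> (∗) Suppose a position and some parameters are over $D$. Suppose also that a witness and these parameters together mention at most $3(j+1)$ new names. Then some permutation fixes the input names, the position, and the parameters, and moves the witness into $D$.

The semantics commutes with permutations. By (∗), we may therefore restrict quantified names, split terms, and split values to $D$. For $t$ over $D$, we choose the extra member of $V_t^+$ in $D$. Observation (∗) also applies to

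- a lightest clause instance whose residual subsumes a given instance or literal;
- an instance with empty residual;
- an instance whose residual is minimal and has a given literal in its normal form;
- a complementary pair of literals in $\mathsf{UP}^-(s)$;
- a term for which all inequalities occur in $\mathsf{UP}^-(s)$, and a name witnessing that a given term lacks this property.

Unit propagation can be confined to $D$ as well. Derive units in rounds, where a clause yields one of its literals once all its other literals are complementary to units of earlier rounds. The set derived in each round is invariant. Suppose a literal over $D$ is derived. By (∗), its clause can be chosen over $D$. For each other literal of that clause, a complementary unit from an earlier round can then be chosen over $D$. By induction, propagation over $D$ finds the same units over $D$ as unrestricted propagation. It also finds a conflict iff unrestricted propagation does.

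#### C.3 Complexity

*Proof of Theorem 2.* The input literals have $O(n^{j+1})$ instances over $D$. Hence there are $O(n^{j+1})$ single steps.

There are $O(n)$ steps with $\uplus$. By (R1), the instances of a non-ground input term fall into $O(1)$ classes of bounded arity. A ground input term of arity $h$ contributes at most $h+1$ steps. The tree of positions therefore has $O(n^{(j+1)k})$ nodes.

At each position we perform four computations over $D$. If the first finds an obvious inconsistency, then $\mathbf K_0$ succeeds and $\mathbf M_0$ fails here and at all descendants, and we skip the rest.

*(a) Propagation.* Compute $U$ and the residuals using counters and occurrence lists. The first equality derived on a term scans the occurrences of that term, and a second one is a conflict. An inequality scans the occurrences of its negation. The time is linear in the size of the grounding and of $v$. This size is $O(n^{j+1})$ without $\uplus$-steps and $O(n^{j+2})$ with them.

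*(b) Query clauses.* Apply Lemma 7 to each clause $c$ of $\phi$ and each clause $d$ at which the decomposition of $\sigma$ ends. Let $F$ contain the literals complementary to $U$, and let $X$ contain the tuples with non-valid residuals. Check validity and subsumption by a literal of $v$ directly. By Lemma 6, this evaluates all instances of all query clauses. The time is
$$\sum_{c,d}O\big(n^j(|c|+|d|)\big)=O(n^j\,|\phi|\,|\sigma|).$$

*(c) Potential inconsistency.* Repeat (b) with $d$ ranging over the clauses of $\phi$, using the weights of Appendix A. The equalities in $v$ are minimal, and Lemma 6 identifies the other members of $\mathsf{UP}^-(s)$. One scan of their literals decides potential inconsistency. The time is $O(n^{j+2})$.

*(d) Steps with $\uplus$.* Only a residual that mentions a single term can subsume an inequality. Let each such residual mark the $O(n)$ inequalities over $D$ that it subsumes. This takes time $O(n^{j+2})$. From the resulting table, each child position computes its set $v$ within the same bound.

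It remains to evaluate $\sigma$. Decompose it according to the semantic rules into a tree with $O(n)$ nodes and clauses at the leaves. Working upwards, tabulate the truth value of each node for every position and every assignment over $D$ to its free variables. Connectives and quantifiers cost $O(n^j)$ per position.

By Rules 3 and 5, every belief operator starts afresh from $\mathsf{gnd}(\phi)$ with $v=\emptyset$. Its value is thus independent of the current position. For each assignment, it is computed by one traversal of the tree of positions, using the table of its argument. The whole evaluation costs $O(n\cdot n^j\cdot n^{(j+1)k})=O(n^e)$.

The total time is $O(n^{(j+1)k}\cdot n^{j+2})=O(n^{e+1})$. If $\sigma$ is fixed and has no $\mathbf M_l$, then there are no $\uplus$-steps, (c) and (d) are unnecessary, and (a) and (b) cost $O(n^{j+1})$. The total is then $O(n^e)$. ∎

### D Lower Bound

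#### D.1 The Construction

Let $E=e+1$ for part (1) of Theorem 3 and $E=e$ for part (2). In both cases $E\ge2$. Let $\Phi$ be a CNF on $N$ variables, padded so that $E$ divides $N$. Partition the variables into $E$ equal blocks. The blocks are called $(i,p)$ for $0\le i\le k$ and $0\le p\le j$, with one further block $*$ in part (1). Let $I$ be the set of blocks $(i,p)$ with $i\ge1$.

Let $A$ be a set of $B=2^{N/E}$ names, identified with the bit strings of length $N/E$. Write $S_\beta(a)$ for the set of clauses of $\Phi$ that are satisfied by assigning $a$ to block $\beta$.

Fix an integer $g\ge\max(k,1)$ and a prime $Q$ between $eg^2N+g+2$ and twice that number. For $z\in\mathbb F_Q$, let $h_z(a)$ be the value at $z$ of the polynomial whose coefficients are the bits of $a$. For distinct $a,a'$, the equation $h_z(a)=h_z(a')$ holds for fewer than $N$ values of $z$.

Below, $\bar x=x_1,\ldots,x_j$. The indices range over $1\le i\le k$, $1\le p\le j$, $a\in A$, $\beta\in I$, $z\in\mathbb F_Q$, maps $\chi:I\to\mathbb F_Q$, and clauses $C$ of $\Phi$. The knowledge base $\phi$ consists of the universal closures of these clauses:

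- **(C1)** $\mathit{Sel}_{i,a}(\bar x)\lor W_{i,a}(\bar x)$.
- **(C2)** $\mathit{Sel}_{i,a}(\bar x)\lor\neg W_{i,a}(\bar x)$.
- **(C3)** $\neg\mathit{Sel}_{i,a}(\bar x)\lor\mathit{Ch}_{i,0}(a)$ and $\neg\mathit{Sel}_{i,a}(\bar x)\lor\mathit{Ch}_{i,p}(x_p)$.
- **(C4)** $\neg\mathit{Ch}_\beta(a)\lor\mathit{Sat}^{z,\chi}_C(\bar x)$, if $h_z(a)=\chi(\beta)$ and $C\in S_\beta(a)$.
- **(C5)** $\mathit{Sat}^{z,\chi}_C(x_1,\ldots,x_{p-1},a,x_{p+1},\ldots,x_j)$, if $C\in S_{0,p}(a)$.
- **(C6)** $\mathit{Goal}_z\lor\bigvee_{C\notin S_{0,0}(a)}\neg\mathit{Sat}^{z,\chi}_C(\bar x)$.

For part (1), define for $b\in A$ the clause
$$d_{z,\chi,b}(\bar x)=\mathit{Goal}_z\lor\bigvee_{C\in S_*(b)}\neg\mathit{Sat}^{z,\chi}_C(\bar x),$$
and let
$$\psi=\bigwedge_z\ \bigvee_{\chi,b}\ \neg\neg\,\exists\bar x\ d_{z,\chi,b}(\bar x).$$
The double negation keeps the outer disjunction from being a clause when $j=0$.

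For part (2), let $\psi$ be a nullary atom $P$ that does not occur in $\phi$, and add the clause

- **(C7)** $\bigvee_z\neg\mathit{Goal}_z$.

#### D.2 Correctness

**Lemma 9.** *If $\Phi$ is satisfiable, then $\mathsf{gnd}(\phi)\Vdash\mathbf K_k\psi$.*

*Proof.* Let $(a_\beta)_\beta$ be a satisfying assignment. For $i=1,\ldots,k$, split the term of $\mathit{Sel}_{i,a_{i,0}}(a_{i,1},\ldots,a_{i,j})$. If some value differs from $\top$, then (C1) and (C2) propagate to the empty clause.

Otherwise (C3) yields $\mathit{Ch}_\beta(a_\beta)$ for all $\beta\in I$. Given $z$, put $\chi(\beta)=h_z(a_\beta)$ and $\bar a=(a_{0,1},\ldots,a_{0,j})$. Clauses (C4) and (C5) yield $\mathit{Sat}^{z,\chi}_C(\bar a)$ for every $C$ that is satisfied in a block other than $(0,0)$ and $*$.

Consider the instance of (C6) for $z,\chi,a_{0,0},\bar a$. In part (1), propagation reduces it to a subset of $d_{z,\chi,a_*}(\bar a)$. As $z$ was arbitrary, $\psi$ holds. In part (2), it reduces to $\mathit{Goal}_z$. As $z$ was arbitrary, (C7) becomes empty. ∎

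**Lemma 10.** *If $\Phi$ is unsatisfiable, then $\mathsf{gnd}(\phi)\nVdash\mathbf K_l\psi$ for all $l\le g$.*

*Proof.* Answer every split on a symbol of $\phi$ with $\top$. Give every other term a fixed value, different from $\top$ in the case of $P$. Let $v$ result from at most $g$ splits. It suffices to show that $\mathsf{gnd}(\phi)\cup v$ is not obviously inconsistent and does not satisfy $\psi$.

Each clause in (C2)–(C6) has exactly one positive atom. Let $H$ be the set of atoms obtained from the atoms in $v$ by forward chaining with these clauses. For $\beta\in I$, let
$$A_\beta=\{a\in A:\mathit{Ch}_\beta(a)\in H\}.$$
Each split contributes at most one member to $A_\beta$, either directly or through (C2) and (C3). Hence $|A_\beta|\le g$.

Call $z$ *good* if $h_z$ is injective on every $A_\beta$, and $v$ mentions neither $\mathit{Goal}_z$ nor any symbol $\mathit{Sat}^{z,\chi}_C$. At most $eg^2N$ values fail the first condition, and at most $g$ fail the second. So at least two values are good.

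Fix a good $z$, a map $\chi$, and a tuple $\bar a$ of names. An atom $\mathit{Sat}^{z,\chi}_C(\bar a)$ can enter $H$ only through (C4) or (C5). For each $\beta\in I$, at most one member of $A_\beta$ has hash value $\chi(\beta)$. For each block $(0,p)$ with $p\ge1$, only $a_p$ contributes, and only if it lies in $A$. Thus one assignment to the blocks other than $(0,0)$ and $*$ satisfies every $C$ with $\mathit{Sat}^{z,\chi}_C(\bar a)\in H$.

Put $S_*(b)=\emptyset$ in part (2). Since $\Phi$ is unsatisfiable, we obtain:

> (†) For good $z$, all $\chi$ and $\bar a$, and all $a,b\in A$, some clause $C\notin S_{0,0}(a)\cup S_*(b)$ has $\mathit{Sat}^{z,\chi}_C(\bar a)\notin H$.

In particular, $\mathit{Goal}_z\notin H$ for good $z$. Now propagate with all of $v\cup H$. Clause (C7), if present, keeps at least two literals. Each instance of (C1) keeps both its literals. Every other clause of $\mathsf{gnd}(\phi)$ keeps its positive atom, and becomes a unit only if that atom is already in $H$. Therefore the non-valid units are exactly $v\cup H$, and no conflict arises.

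In part (2), no residual subsumes $P$, so $\psi$ fails.

In part (1), take a good $z$ and any instance of some $d_{z,\chi,b}$. It is not valid, and no literal of $v$ subsumes it. Its only equality is $\mathit{Goal}_z$, and all its inequalities have right-hand side $\top$. Every residual of a clause of $\mathsf{gnd}(\phi)$ contains a positive atom, so only a residual of (C6) with the same $z$ could subsume it. By (†), each such residual contains a literal $\neg\mathit{Sat}^{z,\chi'}_C(\bar a)$ with $C\notin S_*(b)$. The query clause does not contain this literal. Hence the conjunct of $\psi$ for $z$ fails. ∎

#### D.3 Complexity

*Proof of Theorem 3.* We may assume $\varepsilon\le1$. Put
$$\gamma=\frac{\varepsilon}{4eE},\qquad \delta=\frac\gamma2,\qquad g=k+\lceil B^\gamma\rceil.$$
Let $\Phi$ be a $w$-CNF for any fixed $w$, so that it has $\mathrm{poly}(N)$ distinct clauses. There are $Q^{k(j+1)+1}\le Q^e$ pairs $(z,\chi)$. The length $n$ and the construction time are therefore at most
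$$B\,Q^e\,\mathrm{poly}(N)\le B^{1+\varepsilon/(2E)}\,\mathrm{poly}(N).$$
For large $N$ we have $n\le B^2$, and hence $k+n^\delta\le g$. By Lemmas 9 and 10, an algorithm that $\delta$-approximates level $k$ decides whether $\Phi$ is satisfiable.

Suppose it runs in time $O(n^{E-\varepsilon})$. Since $E-\varepsilon\ge1$, the total time including the construction is at most
$$B^{(1+\varepsilon/(2E))(E-\varepsilon)}\,\mathrm{poly}(N)\le 2^{(1-\varepsilon/(2E))N}\,\mathrm{poly}(N).$$
The saving in the exponent is independent of $w$, which contradicts SETH. ∎

**Remark 11.** Theorem 3 also holds for entailment from $\mathbf O\phi$. An equality lies in $\mathsf{UP}^+(s)$ only if it or the empty clause lies in $\mathsf{UP}(s)$. Moreover, propagating the same literal into two clauses preserves subsumption between them. Hence any propagation from our clauses that uses only equality units remains available, up to subsumption, in every setup that satisfies $\phi$.

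Lemma 9 uses only such propagations, so its conclusion holds in all these setups. If $\Phi$ is unsatisfiable, the proof of Lemma 10 with $v=\emptyset$ shows that all propagations in $\mathsf{gnd}(\phi)$ are of this kind. Then $\mathsf{gnd}(\phi)$ has the least $\mathsf{UP}^+$ among the setups that satisfy $\phi$. It therefore satisfies $\mathbf O\phi$ and refutes the entailment.

### E Open Literals

*Proof of Proposition 5.* Fix $h\ge100$ and let $\kappa=2jh$. Given a simple graph on $V$ vertices, use names of one sort for its vertices $u$, its $h$-cliques $X,Y$, and an extra value $\bot$. Write $X\sim u$ if $u$ is adjacent to every vertex of $X$.

The knowledge base has a fact $\mathit{Mem}_i(X,u)$ if $u$ is the $i$-th vertex of $X$. Whenever $X\sim u$, it has the facts $\mathit{All}(X,u)$ and $f_{q,u}(X)=\bot$ for $1\le q\le j$. It also has the clauses for the rules
$$\mathit{All}(x,z)\land\mathit{Mem}_i(y,z)\to R_i(x,y),\qquad \bigwedge_{i\le h}R_i(x,y)\to R(x,y).$$
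Propagation derives $R$ exactly for the pairs of $h$-cliques whose union is a $2h$-clique.

With $p,p',q,q'$ ranging over $1,\ldots,j$, add the universal closure of
$$c(\bar x)=P\lor P'\lor\bigvee_{p<p'}\neg R(x_p,x_{p'})\lor\bigvee_{p,q,Y}\ \bigvee_{u\in Y}f_{q,u}(x_p)=Y.$$
The query is $\mathbf K_0\exists\bar y\,\big(\bigwedge_{q<q'}R(y_q,y_{q'})\land d(\bar y)\big)$, where
$$d(\bar y)=P\lor P'\lor\bigvee_q\ \bigvee_{X\not\sim u}f_{q,u}(X)\ne y_q.$$
This is a $(j,0)$-instance of length $O(V^{h+1})$ with arities at most 2.

The atoms $P,P'$ are never deleted, so $c$ yields no units and no conflict arises. No instance of $d$ is valid, and only residuals of $c$ can subsume one. For such a subsumption, all literals $\neg R(x_p,x_{p'})$ must have been deleted. So $\bar x$ must consist of pairwise $R$-related cliques $X_1,\ldots,X_j$.

Besides $P$ and $P'$, the remaining literals are then $f_{q,u}(X_p)=Y$ with $u\in Y$ and $X_p\not\sim u$. Such a literal subsumes a literal of $d(Y_1,\ldots,Y_j)$ iff $Y\ne Y_q$. Thus, for cliques $Y_1,\ldots,Y_j$, subsumption holds iff $R(X_p,Y_q)$ is derived for all $p,q$. The query is therefore true iff the graph has a $\kappa$-clique.

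The assumed algorithm takes time $O(V^{(h+1)(j+2)})$, and
$$\frac{(h+1)(j+2)}{2jh}\le\frac{101}{100}\cdot\frac9{14}<0.65.\qquad∎$$
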